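# On the speed of the Metropolis algorithm with fixed-order updates for the critical Curie–Weiss model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For binary variables updated in a fixed order, it has long been unclear whether the Metropolis algorithm is preferable to Gibbs sampling. We show that the choice can change the exponent of critical slowing down. For the critical Ising model on the complete graph with an even number $n$ of sites, the standard Metropolis algorithm with fixed-order updates mixes from every starting state in $n^{1/4}$ sweeps, up to logarithmic factors. Gibbs sampling in fixed or random order, and the Metropolis algorithm in random order, need at least of order $n^{1/2}$ sweeps. No fixed-order single-site sampler can improve the exponent $1/4$. At high temperature the ranking is reversed, again by a power of $n$. The reason for the speed-up is that a sweep in which almost every flip is accepted gives momentum to the magnetization.

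## 1 Introduction

The Metropolis algorithm (Metropolis et al., 1953) and Gibbs sampling are the two standard ways to update a variable of an Ising model or a Boltzmann machine. If the variables are chosen at random, the Metropolis rule has the smaller asymptotic variance (Peskun, 1973), but the two Dirichlet forms differ by at most a factor of two. In practice the variables are usually visited in a fixed order. Then Peskun's argument does not apply, and the evidence in favor of the Metropolis rule is mostly empirical (Neal, 1993, 2024).

Brügge, Fischer and Igel (2020) proved that the fixed-order Metropolis chain is ergodic whenever no two neighboring states have equal probability. Their proof gives no useful rate. For $3\times3$ Ising models they found numerically that Gibbs sampling is faster at weak coupling and that Metropolis sampling can be faster at stronger coupling. We prove that both effects are of polynomial size in the mean-field Ising model, where the Metropolis algorithm achieves a square-root speed-up at the critical point.

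Section 2 states the results and relates them to earlier work. The upper bound is proven in Section 3 and the lower bounds in Section 4. Section 5 concludes.

## 2 Main result

The Curie–Weiss model at inverse temperature $\beta$ is the distribution
$$\pi(\omega)\propto \exp\big(\beta S(\omega)^2/2n\big),\qquad S(\omega)=\sum_i\omega_i,\qquad \omega\in\{-1,1\}^n .$$
Its critical point is $\beta=1$. Let $\omega^i$ be $\omega$ with site $i$ flipped. The *Metropolis operator* $T_i$ moves from $\omega$ to $\omega^i$ with probability $\min\{1,\pi(\omega^i)/\pi(\omega)\}$ and otherwise stays. A *sweep* is $T=T_1\cdots T_n$. All fixed orders are equivalent by symmetry. The mixing time is
$$t_{\rm mix}=\min\{t:\max_\omega\|T^t(\omega,\cdot)-\pi\|_{TV}\le 1/4\}.$$

We take $n$ even. Then neighboring states never have equal probability, so $T$ coincides with the modified operator of Brügge et al. (2020). For odd $n$, $T$ is reducible (Appendix B).

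**Theorem 1.** *Let $\beta=1$. There are constants $c,C>0$ such that, for all large even $n$, the Metropolis algorithm with fixed-order updates satisfies*
$$c\,n^{1/4}\le t_{\rm mix}\le n^{1/4}(\log n)^C .$$

The speed-up needs both the Metropolis rule and the fixed order. In the next statement, $n$ updates at random sites count as one sweep.

**Theorem 2.** *Let $n$ be large and even.*

- *(a) For $\beta=1$, every sweep $T_1\cdots T_n$ in which each $T_i$ preserves $\pi$ and changes only site $i$ has $t_{\rm mix}\ge cn^{1/4}$.*
- *(b) For $\beta=1$, fixed-order Gibbs sampling, random-order Gibbs sampling and random-order Metropolis sampling have $t_{\rm mix}\ge cn^{1/2}$.*
- *(c) For fixed $0<\beta<1$, fixed-order Metropolis sampling has $t_{\rm mix}\ge c_\beta n^{1/2}$.*

In the setting of (c), fixed-order Gibbs sampling mixes in $\Theta(\log n)$ sweeps (Blanca and Rafid, 2026). The random-order part of (b) is known. Levin, Luczak and Peres (2010) proved that random-order Gibbs sampling takes $\Theta(n^{3/2})$ single-site updates at $\beta=1$. Theorem 1 lowers this count to $n^{5/4}(\log n)^C$. Up to logarithms, the number of sweeps equals the number $\Theta(n^{1/4})$ of iterations needed by the Swendsen–Wang cluster algorithm (Long et al., 2014).

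We know of no earlier mixing time estimate for the chain in Theorem 1. He et al. (2016) construct distributions on which the scan order changes the speed of Gibbs sampling polynomially. The general comparison of scan orders by Gaitonde and Mossel (2024) uses that Gibbs updates are projections, which Metropolis updates are not. Square-root speed-ups are known for overrelaxation of Gaussian variables (Adler, 1981) and for lifted chains (Diaconis, Holmes and Neal, 2000). The closest result is by Bierkens and Roberts (2017), who obtain a ballistic scaling limit for the magnetization under a lifted Metropolis chain for the Curie–Weiss model. That chain has an added direction variable built for the magnetization. Theorem 1 concerns the unmodified algorithm, the whole configuration, and the worst starting state.

Theorem 1 also bounds the quantities studied by Brügge et al. and by Peskun.

**Corollary 1.** *In the setting of Theorem 1, the spectral gap $1-|\lambda_2|$ of $T$ is at least $n^{-1/4}(\log n)^{-C}$. Every function $f$, recorded once per sweep, has asymptotic variance at most $n^{1/4}(\log n)^C\operatorname{Var}_\pi f$.*

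*Proof.* Let $d(t)$ be the worst-case distance after $t$ sweeps, so that $d(kt_{\rm mix})\le2^{-k}$. We have $|\lambda_2|^t\le 2d(t)$. By interpolation between $L^1$ and $L^\infty$, the $L^2(\pi)$ norm of $T^t$ on mean-zero functions is at most $2\sqrt{d(t)}$. ∎

## 3 Proof of main result

Throughout this section $\beta=1$, $\tau=n^{1/4}$ and $\sigma=n^{3/4}$. The typical size of $S$ is $\sigma$ (Appendix A). We use five standard results.

- **(F)** A martingale with increments bounded by $b$ reaches distance $y$ from its start, while its predictable variation is at most $v$, with probability at most $2\exp(-y^2/(2v+2by))$ (Freedman, 1975).
- **(H)** On a two-point space with both masses at least $1/10$, the map $f\mapsto \mathbb Ef+r(f-\mathbb Ef)$, $0<r\le1$, is a contraction from $L^{1+r^c}$ to $L^2$ for an absolute $c>0$ (Diaconis and Saloff-Coste, 1996).
- **(P)** Under the uniform distribution on a level set of $S$, $\operatorname{Var}f\le \frac Cn\sum_{i<j}\mathbb E(f(\omega^{ij})-f(\omega))^2$, where $\omega^{ij}$ has sites $i$ and $j$ exchanged (Diaconis and Shahshahani, 1987).
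- **(B)** If $c_j,y_j$ are bounded, $\varsigma$ is a uniform permutation and $\sum_j c_jy_{\varsigma(j)}$ has variance of order $n$, then its standardized law is within $O(n^{-1/2})$ of the normal law in Kolmogorov distance (Bolthausen, 1984).
- **(E)** A random vector in $\mathbb R^2$ with characteristic function $\phi$ lies in a given box with half-sides $h_1,h_2$ with probability at most $Ch_1h_2\int_{|\alpha_1|\le1/h_1,\,|\alpha_2|\le 1/h_2}|\phi|$ (Esseen, 1966).

The following picture guides the proof but is not used in it. Let $x=S/\sigma$, and let $v$ measure the imbalance between recently and less recently updated sites. In units of $\tau$ sweeps, the pair behaves like
$$dx=6v\,dt,\qquad dv=-\tfrac23x^3\,dt-6|x|v\,dt+2\sqrt{|x|}\,dB .$$
The noise vanishes at $x=0$, and a general starting state also excites many fast oscillations.

We first derive exact equations of motion and an energy inequality that controls the oscillations. Then we show that the chain leaves the region of weak noise from every starting state. Next, an entropy argument bounds the density of the chain by $\exp((\log n)^C)$. Finally, we prove that such densities contract in $L^2$.

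We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if both directions hold. We write $A\preceq B$ for $A\le LB$, where $L=(\log n)^C$ may change from line to line. We fix $\Lambda$, a power of $\log n$ so large that every such $L$ is at most $\Lambda^{1/10}$. Then we fix $\Gamma$, a sufficiently large power of $\Lambda$.

### Basic identities

Write the starting state as $(\xi_0,\dots,\xi_{n-1})$ and let step $k\ge0$ replace $\xi_k$ by $\xi_{k+n}$. The window $W_k=(\xi_k,\dots,\xi_{k+n-1})$ is a cyclic shift of the current state. (Blanca and Rafid (2026) use such windows for Gibbs sampling.) Sweep $t$ consists of the steps $tn\le k<(t+1)n$. Let $\mathcal F_k$ be the history before step $k$, and put
$$S_k=S(W_k),\quad s_k=S_k/n,\quad M_k=S_k-\xi_k,\quad h_k=M_k/n,\quad \rho_k=\tanh|h_k| .$$
The integer $M_k$ is odd. It is the midpoint of $S_k$ and $S_{k+1}$ whenever these differ.

Define $Q$ on the even integers by $Q(0)=0$ and $Q(M+1)-Q(M-1)=2\tanh(|M|/n)$, so that $|Q(S)|\le S^2/2n$. Define $N_k$ by
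$$\xi_k+\xi_{k+n}+Q(S_{k+1})-Q(S_k)=2\tanh h_k+N_k. \tag{1}$$
Equivalently,
$$\xi_k=\tanh h_k+\tfrac12N_k-\tfrac12(1+\rho_k)(S_{k+1}-S_k). \tag{2}$$
If $\xi_kM_k<0$, the flip is certain and $N_k=0$. Otherwise $N_k\operatorname{sgn}M_k$ equals $-4\rho_k$ with probability $(1-\rho_k)/(1+\rho_k)$, and equals $2(1-\rho_k)$ with the remaining probability. Thus $N_k$ is a martingale difference with conditional variance
$$q_k=8\rho_k(1-\rho_k)\mathbf 1\{\xi_kM_k>0\}\le8|h_k| .$$
A step has at most two outcomes, so every martingale difference is a predictable multiple of $N_k$.

We define position, velocity and momentum by
$$X_k=\sum_{j=0}^{n-1}\frac{6j(n-j)}{n^2-1}\,\xi_{k+j},\qquad V_k=\sum_{j=0}^{n-1}\frac{2j+1-n}{n-1}\,\xi_{k+j},\qquad P_k=V_k+Q(S_k).$$
The weights of $X_k$ sum to $n$, and those of $V_k$ sum to zero. We have $V_{k+1}-V_k=\xi_k+\xi_{k+n}-2M_k/(n-1)$. Direct calculation and (1) give
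$$X_k-X_{k-1}=\frac{6V_k}{n+1},\qquad P_{k+1}-P_k=N_k+O\big(|h_k|^3+|h_k|/n\big). \tag{3}$$

Let $c_j$ be predictable with $|c_j|\le n^2$, and let $\lambda\ge\log^2n$. Apply (F) with dyadic values of $b$ and $v$. With probability at least $1-e^{-\lambda}$, for all $k<l\le n^3$,
$$\Big|\sum_{j=k}^{l-1}c_jN_j\Big|\lesssim\lambda\Big(1+\max_{k\le j<l}|c_j|+\Big(\sum_{j=k}^{l-1}c_j^2q_j\Big)^{1/2}\Big). \tag{4}$$
In Lemmas 1–6 the starting state is arbitrary. We work on the event, of probability $1-o(1)$, that (4) holds with $\lambda=\log^2n$ for the polynomially many sequences used there.

The amount of noise is measured by
$$a_t=\sum_{k\in\text{sweep }t}|h_k|\in[1,n],\qquad R(t,u)=\sum_{j=t}^{u-1}a_j .$$
Since $|S_{k+1}-S_k|\le2$, every sweep and every $y\in[-n,n]$ satisfy
$$\max_k|S_k-y|^3\lesssim\sum_k(S_k-y)^2 . \tag{5}$$

**Lemma 1.** *Let $\hat S_t$ be the maximum of $|S_k|$ in sweep $t$. Then*

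- *(a) $a_{t+1}\preceq a_t$;*
- *(b) $a_t\lesssim\sum q_k$, where the sum runs over sweeps $t$ and $t+1$;*
- *(c) $\big|\sum_{k\in\text{sweep }t}q_k-4a_t\big|\preceq1+\hat S_t^2/n$.*

*Proof.* (a) Sum (1) over $n$ steps and use (4). This gives $|S_{k+n}|\le|S_k|+3\sum_{l=k}^{k+n-1}|h_l|+L$. Now apply the discrete Gronwall inequality.

(b) Call step $k$ an ascent if $\xi_kM_k<0$. An ascent increases $|S|$ by two, and all other steps have $q_k\asymp|h_k|$. Match each ascent in sweep $t$ with the next step of that sweep that crosses the same midpoint in the opposite direction. The unmatched ascents contribute $O(y^2/n)$ to $a_t$, where $y=|S_{(t+1)n}|$. In the next sweep, either $|S|$ falls to $y/2$, or it stays above $y/2$ while at least $n/4$ steps are not ascents. In both cases that sweep has $\sum q_k\gtrsim y^2/n$.

(c) We have $q_k=4|h_k|+4\xi_k\tanh h_k+O(h_k^2)$. Insert (2). Its first term contributes $O(\sum h_k^2)$, its second is bounded by (4), and its third telescopes. ∎

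### The energy inequality

Write $\langle y\rangle_k=\frac1n\sum_{l=k}^{k+n-1}y_l$. Let $\mu(k)=\langle s\rangle_k$ and $v(k)=\langle s^2\rangle_k-\mu(k)^2$. For sweep $t$ put
$$\mu_t=\mu(tn),\qquad v_t=v(tn),\qquad G_t=n^3\langle|s-\mu_t|^3\rangle_{tn}.$$

**Lemma 2.** *There are $\mathcal F_{(t+1)n}$-measurable variables $E_t\asymp n^2(v_t+\mu_t^4)$ such that, for $t<u$,*
$$E_u+\frac cn\sum_{j=t}^{u-1}\big(G_j+a_jE_j+E_j^{3/2}\big)\le\Big(\sqrt{E_t}+L\sqrt{R(t,u)}\Big)^2. \tag{6}$$
*Moreover, $n|\mu_{t+1}-\mu_t|\preceq\sqrt{E_t}+\sqrt{a_t}$.*

*Proof.* Let $g=\tanh$, $\bar g_k=\langle g(s)\rangle_k$ and $\mathfrak q(y)=\int_0^y|g|$. Abbreviate $s=s_k$ and $s'=s_{k+n}$. Summing (1) over $n$ steps gives the delay equation
$$s+s'+\mathfrak q(s')-\mathfrak q(s)=\bar g_k+\bar g_{k+1}+\varepsilon_k, \tag{7}$$
where $n\varepsilon_k=\mathcal N_k+O(1)$ and $\mathcal N_k=\sum_{l=k}^{k+n-1}N_l$.

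*Step 1: consequences of (7).* Fix sweep $t$ and write $\mu=\mu_t$. Let $\Delta^2$ and $D$ be the averages over this sweep of $(s'-s)^2$ and of $(|s|+|s'|)(s'-s)^2$. Then $D$ is at least the average of $|s'-s|^3$, which is at least $\Delta^3$. Let $\varepsilon=1/n+\max_k|\varepsilon_k|$ over the sweep. We have $\varepsilon\lesssim1$ and $\varepsilon\preceq\sqrt{a_t}/n$.

During the sweep, $\mu(k)$ and $\bar g_k$ move by at most $\Delta$. Hence (7) gives $|s-\mu|\lesssim|s'-s|+\Delta+\varepsilon$. We square this, cube it, or multiply it by $(s'-s)^2$, and average. For $tn\le k\le(t+1)n$ this yields
$$v(k)\lesssim\Delta^2+\varepsilon^2,\qquad G_t/n^3+|\mu|\Delta^2\lesssim D+\varepsilon^2. \tag{8}$$

We also have
$$\Delta\lesssim\sqrt{v_t}+\sqrt{v_{t+1}}+\varepsilon. \tag{9}$$
Indeed, by (7), $\bar g_k$ is constant over the sweep up to a root mean square error of this order. By its definition, it also interpolates linearly between $g(\mu_t)$ and $g(\mu_{t+1})$ up to such an error. This bounds $|\mu_{t+1}-\mu_t|$ and hence $\Delta$.

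*Step 2: dissipation.* Let $\Phi(y)=\int_0^y2zg'(z)\,dz$ and $e(k)=\langle\Phi(s)\rangle_k-\bar g_k^2$. Since $\Phi(y)-g(y)^2\asymp y^4$ on $[-1,1]$, we have $e(k)\asymp v(k)+\mu(k)^4$. Multiplying (7) by $g(s')-g(s)$ gives
$$n\big(e(k+1)-e(k)\big)=\int_s^{s'}(2y-s-s')g'(y)\,dy-\big(g(s')-g(s)\big)\big(\mathfrak q(s')-\mathfrak q(s)-\varepsilon_k\big).$$

To bound the integral, put $m=|s+s'|/2$, $d=|s'-s|/2\le1$ and $A_\pm(y)=g(m+y)\pm g(m-y)$. As $g'=1-g^2$, its absolute value is $\int_0^d2yA_-A_+\,dy$. The function $A_+$ is nonnegative and nonincreasing. The function $A_-$ is increasing, with $A_-(d/2)\le(1-c)A_-(d)$. Chebyshev's integral inequality therefore gives the bound
$$(1-c')A_-(d)\int_0^dA_+\le(1-c')\,|g(s')-g(s)|\,|\mathfrak q(s')-\mathfrak q(s)| .$$
Consequently,
$$n\big(e(k+1)-e(k)\big)\le-c(|s|+|s'|)(s'-s)^2+\big(g(s')-g(s)\big)\varepsilon_k. \tag{10}$$

*Step 3: a correction term.* Let $w(k)=n^{-2}\sum_{j=0}^{n-1}(2j+1-n)s_{k+j}$, so that $|w(k)|\le\sqrt{v(k)}$. Put $\varphi(y)=y-g(y)$. Equation (7) gives
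$$n\big(w(k+1)-w(k)\big)=-\langle\varphi(s)\rangle_k-\langle\varphi(s)\rangle_{k+1}-\big(\mathfrak q(s')-\mathfrak q(s)\big)+\varepsilon_k .$$
Here $\langle\varphi(s)\rangle_k=\varphi(\mu(k))+O(v(k))$. Let $J(k)=w(k)\mu(k)|\mu(k)|$. Apart from the term containing $\varepsilon_k$, the increment of $J$ over the sweep is at most
$$-c|\mu|^5+C(|\mu|+\Delta)(\Delta^2+\varepsilon^2)+C(|\mu|+\Delta+\varepsilon)^{5/2}D^{1/2}.$$
The last summand bounds the $\mathfrak q$-term, by Cauchy–Schwarz. By (8) and Young's inequality, the whole expression is at most $-c'|\mu|^5+C(D+\varepsilon^2)$.

Set $E_t=n^2(e(tn)+\vartheta J(tn))$ for a small constant $\vartheta>0$. Then $E_t\asymp n^2(v_t+\mu^4)$. We combine the last bound with (8) and (10). We also use $n(|\mu|+\sqrt{v_t})\gtrsim\max\{a_t-1,\sqrt{E_t}\}$ and $E_t/n\lesssim a_t$. This gives
$$E_{t+1}-E_t\le-\frac cn\big(G_t+a_tE_t+E_t^{3/2}\big)+La_t+\sum_{k\in\text{sweep }t}\chi_k\mathcal N_k, \tag{11}$$
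where $\chi_k=g(s')-g(s)+\vartheta\mu(k)|\mu(k)|$. The $O(1)$ part of $n\varepsilon_k$ was absorbed using $\sum_k|\chi_k|\preceq a_t$.

*Step 4: the noise.* Let $\hat\chi_k=\mathbb E[\chi_k\mid\mathcal F_k]$. Consider the two outcomes of a step $l\in[k,k+n)$, and continue both with common uniform variables. When $d$ spins differ, the next step creates a new difference with probability at most $4d/n$. So the expected number of differences stays below $e^4$ until step $k+n$. The Doob martingale of $n\chi_k$ thus has increments $c_lN_l$ with $|c_l|\lesssim1$. By (4), $n|\chi_k-\hat\chi_k|\preceq\sqrt{a_t}$. We may therefore replace $\chi_k$ by $\hat\chi_k$ in (11).

Sum (11) over the sweeps $t,\dots,u-1$. Put $R=R(t,u)$ and $z=\max_{t\le j\le u}\sqrt{E_j}$. After exchanging the order of summation, $\sum_k\hat\chi_k\mathcal N_k=\sum_lc_lN_l$ with predictable $c_l$. By (9), $|c_l|\preceq z+\sqrt R$. Hence the left side of (6) is at most $E_t+L(z\sqrt R+R)$. Applying this at the time of the maximum gives $z\le\sqrt{E_t}+L\sqrt R$, and (6) follows. The last claim of the lemma follows from (6) and (9). ∎

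### Ballistic motion

Put $x_t=X_{tn}$ and $p_t=P_{tn}$.

**Lemma 3.** *Let $t<u$, $R=R(t,u)$ and $Y=\max_{t\le j<u}|x_j|$. Suppose $R\le n^2$. Then*

- *(a) $|x_t|\preceq a_t$ and $\big|a_t-|x_t|\big|\preceq\sqrt{E_t}+\sqrt{a_t}$;*
- *(b) $\sum_{k=tn}^{un-1}|P_{k+1}-P_k-N_k|\preceq RY^2/n^2+(E_t+R)/n$;*
- *(c) $|x_u-x_t-6(u-t)p_t|\preceq(u-t)\big(\sqrt R+E_t/n+RY^2/n^2\big)+RY/n$.*

*Proof.* Insert (2) into the definition of $X_{tn}$ and sum the last term by parts. It becomes a combination of the values $S_k+Q(S_k)$ whose coefficients are $O(1/n)$ and sum to zero. This gives $|x_t|\preceq a_t$ and $|x_t-n\mu_t|\preceq\sqrt{E_t}+\sqrt{a_t}$. Since $|a_t-n|\mu_t||\le n\sqrt{v_t}+1$, (a) follows.

By (a), $n|\mu_j|\preceq\min\{a_j,|x_j|+\sqrt{E_j}+1\}$. In sweep $j$ we therefore have
$$\sum_k|h_k|^3\preceq\frac{a_j(x_j^2+E_j+1)+G_j}{n^2},\qquad\frac1n\sum_k|Q(S_k)|\preceq\frac{a_j|x_j|+E_j+1}{n}.$$
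Now (b) and (c) follow from (3), (4) and (6). ∎

**Lemma 4.** *Let $m\ge2$ be an integer and $r=m|x_t|+m^2|p_t|$. If $r\le10n$ and $m^2E_t\le nr/\Lambda$, then*
$$R(t,t+m)\ge\min\{r,r^2/m^4\}/\Lambda .$$

*Proof.* Suppose not. As long as $Y\le7r/m$, the error in Lemma 3(c) is at most $Lr/(m\sqrt\Lambda)=o(r/m)$. By induction, $|x_{t+i}|\le7r/m$ and $x_{t+i}=x_t+6ip_t+o(r/m)$ for all $i\le m$. Hence $\sum_{i<m}|x_{t+i}|\gtrsim r$. Lemma 3(a) gives $R(t,t+m)\ge r/L$, a contradiction. ∎

### The chain cannot stay in the region of weak noise

**Lemma 5.** *Uniformly in the starting state, $R(0,\lceil\Gamma^5\tau\rceil)\ge n/\Gamma^3$ with probability $1-o(1)$.*

*Proof.* Assume that $R(0,\lceil\Gamma^5\tau\rceil)<n/\Gamma^3$. Outside an event of probability $o(1)$, we derive a contradiction within $O(\Gamma^4\tau)$ sweeps.

Let $z_*=\sigma/\Gamma^4$. Suppose $E_t\le z^2$ with $z\ge z_*$. By (6), all later energies are at most $4z^2$, and only $O(n/z)$ of them exceed $z^2/4$. Halving $z$ repeatedly, we reach $E_t\le z_*^2$ within $O(\Gamma^4\tau)$ sweeps. From then on $E_t\le4z_*^2$.

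Put $b(t)=|p_t|+|x_t|^{2/3}$. Let $t_0$ be the first $t$ with
$$E_t\le4z_*^2\qquad\text{and}\qquad b(t)\ge\Gamma(\sigma+E_t)^{1/3}.$$
At this time the slow motion dominates the oscillations.

*Step 1: $t_0=O(\Gamma^4\tau)$.* Let $\sqrt\sigma/2\le z\le z_*$, $E_t\le z^2$ and $t<u\le t_0$. If $z^2>\sigma$, assume also that $E_j>z^2/4$ for $t\le j<u$. We show that
$$u-t\preceq\Lambda\Gamma\tau. \tag{12}$$
Applying this to $z=z_*,z_*/2,\dots$, down to the first value with $z^2\le\sigma$, proves the claim.

Let $B=\Gamma z^{2/3}\le\sqrt n/\Gamma$ and $R=R(t,u)$. Assume for the moment that $R\le z^2/\Lambda$. For $t\le j<u$ we then have $E_j\le4z^2$, hence $b(j)\lesssim B$ and $a_j\preceq B^{3/2}$. By (4) and Lemma 3(b), applied to single sweeps, $|P_k|\lesssim B$ at all steps in between.

For an integer $1\le b\le n$, let $\psi(0)=\psi'(0)=0$ and $\psi''(y)=1/(|y|+b)$. The conditional mean of $\psi(P_k+N_k)-\psi(P_k)$ is at least $cq_k/(|P_k|+b)$. Also $|\psi'|\lesssim\log n$ on the range of $P$. By (4) and Lemma 3(b),
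$$\sum_{k=tn}^{un-1}\frac{q_k}{|P_k|+b}\preceq B+\sqrt R+\frac{RB^3}{n^2}+\frac Rn. \tag{13}$$
For $b=1$, Lemma 1(b) shows that the left side is at least $c(R-a_{u-1})/B$. It follows that $R\preceq B^2$. As $B^2$ is smaller than $z^2$ by a power of $n$, induction on $u$ and Lemma 1(a) remove the temporary assumption. The right side of (13) is therefore at most $LB$.

Now take $b=\lceil(z^2/\sigma)^{2/3}\rceil$, so that $z^2/n\le b/\Gamma^2$. We claim that all but $O(\tau)$ sweeps in $[t,u)$ have $a_j\gtrsim b^{3/2}$. This is trivial if $z^2\le\sigma$. Otherwise, (6) shows that all but $O(\tau)$ sweeps have $G_j\le\sigma z^2$. For such a sweep, $E_j>z^2/4$ leaves two possibilities. Either $n^2\mu_j^4\gtrsim z^2$, and then $a_j\gtrsim\sqrt{nz}$. Or $z^4\lesssim(n^2v_j)^2\lesssim a_jG_j$, by Cauchy–Schwarz. In both cases $a_j\gtrsim z^2/\sigma$.

Cut $[t,u)$ into consecutive intervals. An interval starting at $j$ has $m+1$ sweeps, where $m=2\lceil\sqrt y\rceil$ and $y=|p_j|+b$. At most $O(\sqrt B)=O(\tau)$ sweeps are left over. Discard the intervals in which at least half of the first $m$ sweeps are exceptions to the claim. Their total length is $O(\tau)$.

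Every remaining interval has $R':=R(j,j+m)\gtrsim y^2/\Lambda$. This follows from Lemma 4 if $|p_j|\ge b$, and from the claim otherwise. On the interval, (4) and Lemma 3(b) give $|P_k|+b\preceq y+\sqrt{R'}$. By Lemma 1(b), its contribution to the left side of (13) is at least
$$\frac{R'}{L(y+\sqrt{R'})}\ge\frac{y}{L\Lambda}\ge\frac{(m+1)\sqrt b}{L\Lambda}.$$
So these intervals have total length at most $L\Lambda B/\sqrt b\le L\Lambda\Gamma\sigma^{1/3}=L\Lambda\Gamma\tau$. This proves (12).

*Step 2: reduction to small scales.* From now on $t=t_0$ and $b_0=b(t_0)\ge n^{1/4}$. Put $b_*=\sqrt n/\Gamma$. If $b_0\ge b_*$, apply Lemma 4 with the least $m\ge2$ for which $r\ge b_*^2$. Then $m\lesssim\sqrt{b_*}$ and $r\le10n$, and the energy condition holds because $E_t\le4z_*^2$. We obtain $R(t,t+m)\gtrsim b_*^2/\Lambda$, a contradiction. So we may assume $b_0<b_*$.

*Step 3: a change of clock.* When time is measured by the accumulated noise, $(X|X|/3,P)$ resembles an integrated Brownian motion together with its derivative. This pair avoids the origin. We borrow this change of variables from the study of degenerate second-order equations by Gomez et al. (2017). For $k\ge tn$ put
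$$\theta_k=\sum_{l=tn}^{k-1}q_l,\qquad\tilde P_k=p_t+\sum_{l=tn}^{k-1}N_l,\qquad\tilde I_k=\frac{x_t|x_t|}3+\sum_{l=tn}^{k-1}\tilde P_{l+1}q_l .$$
We show that, with probability $1-o(1)$,
$$|\tilde P_k|+|\tilde I_k|^{1/3}\gtrsim\Lambda^{-2}(b_0^2+\theta_k)^{1/2}\qquad\text{whenever }\theta_k\le n. \tag{14}$$
For $\theta_k\le b_0^2/\Lambda$, the left side is of order $b_0$ by (4).

Fix $y\in[b_0^2/\Lambda,2n]$ and let $k(y)$ be the first $k$ with $\theta_k\ge y$. Condition on the history at the stopping time $k_0=(t_0+1)n$. At that time $\theta_{k_0}\le Lb_0^{3/2}\le y/2$. Up to known constants and an error $O(|\tilde P_{k(y)}|)$ in the second coordinate, the pair $(\tilde P_{k(y)},\tilde I_{k(y)})$ equals $\sum_{k_0\le l<k(y)}(1,y-\theta_l)N_l$.

Let $|\alpha_1|\le\Lambda y^{-1/2}$ and $|\alpha_2|\le\Lambda^3y^{-3/2}$. Put $\gamma(w)=\alpha_1+\alpha_2(y-w)$. By Taylor expansion, the process
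$$\exp\Big(\mathrm i\sum_{k_0\le l<k}\gamma(\theta_l)N_l-\frac12\int_{\theta_k}^y\gamma(w)^2\,dw\Big)$$
has conditional drift $O(\Lambda^9y^{-3/2}q_k)$ for $k<k(y)$. So the characteristic function of the sum is bounded by $e^{-c(\alpha_1^2y+\alpha_2^2y^3)}+O(\Lambda^9y^{-1/2})$. Since $y\ge\sqrt n/\Lambda$, (E) gives
$$\mathbb P\Big(|\tilde P_{k(y)}|\le2\sqrt y/\Lambda,\ |\tilde I_{k(y)}|\le2y^{3/2}/\Lambda^3\Big)\lesssim\Lambda^{-4}.$$
Let $y$ run through a geometric grid with ratio $1+\Lambda^{-3}$, which has $O(\Lambda^3\log n)$ points. With probability $1-o(1)$ none of these events occurs. If $|\tilde P_k|+|\tilde I_k|^{1/3}\le\sqrt{\theta_k}/\Lambda$ for some $\theta_k\in[b_0^2/\Lambda,n]$, then by (4) the event at the next grid point occurs. This proves (14).

*Step 4: return to real time.* Put $\Theta_j=b_0^2+R(t,j)$. By our assumption, $\Theta_j\le2n/\Gamma^2$ for $j\le t+\lceil\tau\rceil$. Hence there is a first $u\le t+\lceil\tau\rceil$ with $u-t>\Lambda^8\Theta_u^{1/4}$. Write $\Theta=\Theta_u$. Then $u-t\asymp\Lambda^8\Theta^{1/4}$, and $\Theta_j\ge\Theta/16$ in the second half of $[t,u)$.

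Let $O_\Lambda$ hide powers of $\Lambda$ that do not depend on $\Gamma$. For $t\le j\le u$, induction with Lemma 3(c) gives $|x_j|\le\Lambda^9\Theta^{3/4}$. Inequality (6) and the definition of $t_0$ give $\sqrt{E_j}\le\Theta^{3/4}/\Gamma$. For $k$ in sweep $j<u$, Lemmas 1(c) and 3, with (4) and (5), now yield
$$\tilde P_k=p_j+O_\Lambda\Big(\frac{\Theta^{1/2}}\Gamma\Big),\quad x_{j+1}-x_j=6p_j+O_\Lambda\Big(\frac{\Theta^{1/2}}\Gamma\Big),\quad\sum_{l\in\text{sweep }j}q_l=4|x_j|+O_\Lambda\Big(\frac{\Theta^{3/4}}\Gamma\Big).$$
Thus $x|x|$ and $3\tilde I$ both change by $12|x_j|p_j+O_\Lambda(\Theta^{5/4}/\Gamma)$ in sweep $j$. Summing gives $x_j|x_j|-3\tilde I_{jn}=O_\Lambda(\Theta^{3/2}/\Gamma)$.

In the second half of $[t,u)$, Lemma 1(b) gives $b_0^2+\theta_{jn}\gtrsim\Theta$. If $\Gamma$ is a large enough power of $\Lambda$, (14) then gives $b(j)\gtrsim\Lambda^{-2}\sqrt\Theta$ there. Lemma 4 with $m=\lceil\Theta^{1/4}\rceil$ has $r\gtrsim\Lambda^{-3}\Theta$ and yields $R(j,j+m)\gtrsim\Lambda^{-7}\Theta$. The second half contains of order $\Lambda^8$ disjoint intervals of this length. Hence $\Theta\ge R(t,u)\gtrsim\Lambda\Theta$, a contradiction. ∎

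### Good sweeps

Let $K=\lceil\Gamma^{11}\rceil$ and $O_k=(\xi_{k+1},\dots,\xi_{k+n-1})$. Call sweep $t$ *good* if $|M_k|\ge\sigma/K$ at all its steps and
$$\Xi_t:=\sum_{k\in\text{sweep }t}\log\pi(\xi_k\mid O_k)-\log\pi(W_{tn})\le K .$$
A *run* consists of $\lceil\tau/K\rceil$ consecutive good sweeps.

**Lemma 6.** *From every starting state, the first $\lceil K\tau\rceil$ sweeps contain a run with probability at least $1/2$.*

*Proof.* Consider two successive periods of $\lceil2\Gamma^9\tau\rceil$ sweeps. By Lemma 5 and the Markov property, $R$ increases by at least $n\Gamma/4$ in each of them, with probability $1-o(1)$.

Cut time into intervals on which $R$ increases by an amount in $[n,2n]$. If such an interval starts with energy $E\ge\Lambda n/4$, it ends with energy at most $(1-c)E$. Indeed, either the energy stays above $E/4$ and we use the term $a_jE_j$ in (6), or it falls below $E/4$ and we restart (6) at that time. Within any such interval, $\sqrt{E_j}$ increases by at most $L\sqrt n$. Since $E_0\lesssim n^2$, we have $E_j\le\Lambda n$ from the end of the first period on.

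Some sweep $j$ of the second period has $a_j\ge\sigma/\Gamma^9$. By Lemma 2, $n\mu_t$ moves by at most $L\sqrt{\Lambda n}$ per sweep. By (5), $|S_k-n\mu_t|\lesssim(\Lambda n^2)^{1/3}$ in sweep $t$. So $|M_k|\ge\sigma/K$ throughout the next $\lceil\tau/K\rceil$ sweeps.

Let $t$ be one of these sweeps. Put $\nu=\mu_{t-1}$, $\delta_k=h_k-\nu$ and $s=s_{tn}$. Then $\delta_k$ is predictable, and $\sum_k(\delta_k^2+h_k^4)\preceq\Lambda$. We use $\pi(\xi_k\mid O_k)=e^{h_k\xi_k}/(2\cosh h_k)$, the inequality $\log\cosh h\ge h^2/2-h^4/12$, and the bound on the normalizing constant from Appendix A. They give
$$\Xi_t\le\sum_k\delta_k(\xi_k-\nu)-\frac n2(s-\nu)^2+\sum_kh_k^4+\log n .$$
Insert (2). Its first two terms, together with $-\nu$, contribute at most $L\Lambda$, by (4). The third contributes
$$-\frac n2\int_s^{s_{(t+1)n}}(y-\nu)(1+|\tanh y|)\,dy+O(1)\le\frac n2(s-\nu)^2+O(1).$$
Thus $\Xi_t\le L\Lambda\le K$. ∎

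### Reduction to bounded densities

**Lemma 7.** *From every starting state, the law after $K^4\lceil K\tau\rceil$ sweeps is within $o(1)$ in total variation of a law whose density with respect to $\pi$ is at most $e^{K^5}$.*

*Proof.* By Lemma 6 and the Markov property, the path contains $K^3$ disjoint runs with probability $1-o(1)$. Partition this event according to the positions of the first $K^3$ disjoint runs. There are at most $n^{K^3}$ classes. Discarding those of probability below $n^{-K^3-1}$ loses mass at most $1/n$.

Let $\mathbb Q$ be the law of the path conditioned on a remaining class. Under $\mathbb Q$, define the following relative entropies:

- $H_k$, of $W_k$ with respect to $\pi$;
- $I_k$ and $I_k'$, of $\xi_k$ and of $\xi_{k+n}$ given $O_k$, with respect to $\pi(\cdot\mid O_k)$;
- $\kappa_k$, of $\xi_{k+n}$ given $W_k$, with respect to the Metropolis rule.

By the chain rule, $H_{k+1}-H_k=I_k'-I_k$ and $\sum_k\kappa_k\le(K^3+1)\log n$.

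Given $O_k$, the Metropolis operator is $f\mapsto\mathbb Ef-r(f-\mathbb Ef)$ with $r=e^{-2|h_k|}$. The sign of $r$ does not affect the $L^2$ norm. So (H) gives $\mathbb E[f(\xi)f'(\xi')]\le\|f\|_{1+r^c}\|f'\|_2$ for a stationary transition $(\xi,\xi')$. Take for $f$ and $f'$ the conditional $\mathbb Q$-densities of $\xi_k$ and $\xi_{k+n}$, raised to the powers $1/(1+r^c)$ and $1/2$. The variational formula for relative entropy gives, for each value of $O_k$,
$$I_k+\kappa_k\ge\frac{I_k}{1+r^c}+\frac{I_k'}2 .$$
Hence $I_k'\le I_k+2\kappa_k$ always. In the prescribed runs, $I_k'\le(1-c/(K\tau))I_k+2\kappa_k$.

Conditioning reduces Shannon entropy. The entropy of $W_{tn}$ is therefore at least the sum, over sweep $t$, of the entropies of $\xi_k$ given $O_k$. This says that $H_{tn}\le\sum_kI_k+\mathbb E_{\mathbb Q}\Xi_t$. Each sweep in a prescribed run thus satisfies
$$H_{(t+1)n}-K\le\Big(1-\frac c{K\tau}\Big)(H_{tn}-K)+2\sum_{k\in\text{sweep }t}\kappa_k .$$
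There are at least $K^2\tau$ such sweeps, and $H_0\lesssim n$. So the final relative entropy is at most $K^4$. By convexity, the same holds for the mixture of the remaining classes. Under this mixture, the log-density exceeds $K^5/2$ with probability $O(1/K)$. Condition on the complement of that event. ∎

### Bounded densities contract

As in hypocoercivity arguments (Dolbeault, Mouhot and Schmeiser, 2015), we first use dissipation to reduce to functions of $S$, and then use transport.

**Lemma 8.** *Let $t_*=2\lceil K\tau\rceil$. If $\pi(f)=0$ and $\|f\|_\infty\le e^{K^6}\|f\|_2$, then $\|T^{t_*}f\|_2^2\le(1-K^{-C})\|f\|_2^2$.*

*Proof.* Let $\|f\|_2=1$ and start the chain from $\pi$. Put
$$f_t=T^{t_*-t}f,\qquad F=f(W_{t_*n}),\qquad d_t=\|f_{t+1}\|_2^2-\|f_t\|_2^2,\qquad\eta=\sum_td_t=1-\|f_0\|_2^2 .$$
The sequence $f_t(W_{tn})$ is a martingale, so any two of its terms differ by at most $\eta$ in mean square. We must show that $\eta\ge K^{-C}$.

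Let $\lambda=K^7$. By Appendix A, outside an event of probability $e^{-\lambda/2}$, all steps have $|S_k|\le\lambda\sigma$ and $|V_k|+|X_k-S_k|\le\lambda\sqrt n$, and (4) holds with $c_j=1$. The exceptional event is negligible because $\|f\|_\infty\le e^{K^6}$. Its contributions are included in the terms $1/n$ below.

Off this event, (3) shows that $S$ moves by $O(\lambda m\sqrt n)$ in $m$ sweeps. For $1\le m\le\tau$, the drift of $P$ and the change of $Q(S)$ are then $O(\lambda^3m\tau)$, and the noise is $O(\lambda^2\sqrt{m\sigma})$. Using (3) again, we find a power $K_1\ge\lambda$ of $K$ with
$$|S_{k+mn}-S_k-6mV_k|\le K_1\big(\sqrt n+m^{3/2}n^{3/8}\big). \tag{15}$$
Set $\delta=K_1^{-10}$.

*Step 1: $f_t$ is nearly a function of $S$.* Let $\partial_jf(\omega)=f(\omega^j)-f(\omega)$, and let $\alpha_i(\omega)$ be the probability of flipping site $i$. For $j\ne i$ and any function $\phi$,
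$$\partial_jT_i\phi(\omega)=T_i\partial_j\phi(\omega)+\partial_j\alpha_i(\omega)\,\partial_i\phi(\omega^j),\qquad|\partial_j\alpha_i|\le4/n .$$
Also $|\partial_iT_i\phi|\le|\partial_i\phi|$. With $\phi_i=T_{i+1}\cdots T_nf_{t+1}$, iteration gives
$$|\partial_jf_t|\le T_1\cdots T_{j-1}|\partial_j\phi_j|+\frac4n\sum_{i<j}T_1\cdots T_{i-1}|\partial_i\phi_i(\cdot^{\,j})| .$$
On the other hand, $d_t=\sum_i\mathbb E_\pi[\alpha_i(1-\alpha_i)(\partial_i\phi_i)^2]$. If $|S(\omega)|\ge\delta\sigma/4$, the more probable of $\omega$ and $\omega^i$ has $\alpha_i(1-\alpha_i)\gtrsim\delta/\tau$. Neighboring states have comparable probabilities, and $S$ moves by $O(\lambda\sqrt n)$ in a sweep. Jensen's inequality therefore gives
$$\sum_j\mathbb E_\pi\big[(\partial_jf_t)^2;|S|\ge\delta\sigma/2\big]\lesssim\tau d_t/\delta+1/n. \tag{16}$$
Let $\bar f_t(y)=\mathbb E_\pi[f_t\mid S=y]$, interpolated linearly and extended by constants. By (P) and (16),
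$$\mathbb E\big[(F-\bar f_t(S_{tn}))^2;|S_{tn}|\ge\delta\sigma\big]\lesssim\zeta_t:=\eta+\tau d_t/\delta+1/n. \tag{17}$$

*Step 2: a rough value of $S$ suffices.* Define
$$m_i=\Big\lceil\max\big\{\tau(100\delta)^{(5/4)^i},\,4K_1\big\}\Big\rceil,\qquad\ell_i=m_i\sqrt n .$$
Let $I=O(\log\log n)$ be the first index at which the second entry is the maximum. For $i<I$, the error in (15) with $m=m_i$ is at most $\ell_{i+1}/2$, and $\ell_{i+1}\le\delta\sigma$.

Fix $t<\lceil K\tau\rceil$. Put $t_0=t$, $t_{i+1}=t_i+m_i$, $S^{(i)}=S_{t_in}$ and $\phi=\bar f_{t_I}$. Let $U$ be uniform on $[-1,1]$ and independent of the chain. Define $Y_i=S^{(i)}+\ell_iU$ and
$$e_i=\mathbb E\big[(F-\phi(Y_i))^2;\ |S^{(i)}|\ge\delta\sigma,\ |Y_i|\ge2\delta\sigma\big].$$
The increment $\phi(y+2)-\phi(y)$ is the mean of $\partial_jf_{t_I}$ given $S=y$, where $j$ is a uniformly chosen negative site. By Appendix A, a shift by $\ell_I$ changes $\pi(S=y)$ by a bounded factor when $|y|\le\lambda\sigma$. So (16) and (17) give $e_I\lesssim K_1^2\zeta_{t_I}$.

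For $i<I$ let $\hat Y=S^{(i)}+6m_iV_{t_in}+\ell_{i+1}U/2$. By (15), given the path, the density of $\hat Y$ is at most twice that of $Y_{i+1}$. Also $|\hat Y|\ge2\delta\sigma$ implies $|S^{(i+1)}|\ge\delta\sigma$. Together with (17), this gives
$$\mathbb E\big[(\bar f_{t_i}(S^{(i)})-\phi(\hat Y))^2;\ |S^{(i)}|\ge\delta\sigma,\ |\hat Y|\ge2\delta\sigma\big]\lesssim e_{i+1}+\zeta_{t_i}.$$
The left side depends only on the joint law of $S^{(i)}$ and $\hat Y$. Given $S^{(i)}=y$ with $|y|\le n/2$, the variable $V_{t_in}$ has mean zero and variance of order $n$. Since $m_{i+1}/m_i\ge n^{-1/4}$, (B) shows that $\hat Y$ has conditional density at least $c/\ell_i$ on $[y-\ell_i,y+\ell_i]$. We can therefore replace $\hat Y$ by $Y_i$ at the cost of a constant factor. Using (17) again gives $e_i\le C(e_{i+1}+\zeta_{t_i})$.

As $C^I$ is at most a power of $\log n$, we conclude that
$$\mathbb E_\pi\big[(\bar f_t(S)-\phi(S+\ell_0U))^2;\ |S|\ge\delta\sigma,\ |S+\ell_0U|\ge2\delta\sigma\big]\le K^C\sum_{i\le I}\zeta_{t_i}=:\zeta. \tag{18}$$

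*Step 3: $f_t$ is nearly constant.* Cover $\{\delta\sigma\le|y|\le\lambda\sigma\}$ by $O(\lambda/\delta)$ cells of length $\delta\sigma$. Regard the two innermost cells as neighbors. Since $\ell_0\approx100\delta\sigma$, any two neighboring cells lie within distance $\ell_0$ of every point of some interval of length $\delta\sigma$ in $\{|y|\ge2\delta\sigma\}$. Average $\phi$ over this interval. By (18), $\bar f_t$ equals this average on the two cells up to a squared $L^2(\pi)$ error $O(\zeta)$.

By Appendix A, the weights of the cells decrease outwards, up to a constant factor. Chaining from the center and using (17), we obtain a constant $c_t$ with
$$\mathbb E_\pi\big[(f_t-c_t)^2;|S|\ge\delta\sigma\big]\lesssim(\lambda/\delta)^3\zeta .$$
Since $\pi(f_t)=0$ and $\pi(|S|<\delta\sigma)\lesssim\delta$, Cauchy–Schwarz gives $c_t^2\lesssim\delta+(\lambda/\delta)^3\zeta$. Average over $t<\lceil K\tau\rceil$ and use $\sum_td_t=\eta$. This yields
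$$\operatorname{avg}_t\,\mathbb E_\pi\big[f_t^2;|S|\ge\delta\sigma\big]\le C\delta+K^C(\eta+1/n).$$
By the martingale property and Lemma 6, the left side is at least
$$\tfrac12\,\mathbb E\big[f_0(W_0)^2\operatorname{avg}_t\mathbf 1\{|S_{tn}|\ge\delta\sigma\}\big]-\eta\ \ge\ \frac{1-\eta}{8K^2}-\eta .$$
Since $\delta=o(K^{-2})$, it follows that $\eta\ge K^{-C}$ for some $C$. ∎

*Proof of Theorem 1.* By Lemma 7, after $K^4\lceil K\tau\rceil$ sweeps we may replace the law of the chain, at cost $o(1)$, by one with density $1+f$, where $\|f\|_\infty\le e^{K^5}$. Densities evolve under the adjoint $T_n\cdots T_1$. This operator does not increase the supremum norm. It is again a fixed-order Metropolis sweep, so Lemma 8 applies to it as long as $\|f\|_2\ge1/10$.

After $K^C\tau$ further sweeps we have $\|f\|_2\le1/10$. The distance to $\pi$ is then at most $1/20+o(1)$. Since $K$ is of the order of a power of $\log n$, this is the upper bound. The lower bound is Theorem 2(a). ∎

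## 4 Comparison with other samplers

*Proof of Theorem 2.* Start each chain from $\pi$. For (a) and (b) we use the following criterion. Let $Y$ be an odd function with $\mathbb E_\pi|Y-S|=o(\sigma)$. Suppose that the mean absolute change of $Y$ after $t$ sweeps is at most $c\sigma$, with $c$ small. By Appendix A, $Y$ then has the same nonzero sign at both times with probability at least $0.9$. So this also holds from some fixed starting state. Each sign has $\pi$-probability at most $1/2$, and therefore $t_{\rm mix}>t$.

(a) The first identity in (3) holds for every update rule, and $\mathbb E|V_k|\lesssim\sqrt n$. So $X$ changes by $O(t\sqrt n)$ in mean. Apply the criterion with $Y=X$.

(b) A random-order chain is reversible, and each update changes $S$ by at most two. By the spectral theorem, the mean square change after $k$ updates is at most $4k$. Apply the criterion with $Y=S$.

For fixed-order Gibbs sampling take $Y_k=\frac2{n-1}\sum_{j=0}^{n-1}j\,\xi_{k+j}$. Then $Y_{k+1}-Y_k=2\xi_{k+n}-2M_k/(n-1)$. Since $\mathbb E[\xi_{k+n}\mid\mathcal F_k]=\tanh h_k$, this increment has conditional mean $O(|h_k|^3+|h_k|/n)$. Hence $\mathbb E|Y_k-Y_0|\lesssim\sqrt k+kn^{-3/4}$, which is at most $c\sigma$ for $k\le c'n^{3/2}$.

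(c) Constants may now depend on $\beta$. We have $\mathbb E_\pi S^2\lesssim n$, so each proposal is rejected with probability $O(n^{-1/2})$. For $t\le c\sqrt n$, the inner product of $W_0$ and $(-1)^tW_{tn}$ is therefore at least $n/2$ with probability at least $0.9$. For two independent samples from $\pi$, the inner product has second moment $\sum_{i,j}(\mathbb E_\pi\omega_i\omega_j)^2\lesssim n$, so it reaches $n/2$ with probability $o(1)$. The distance to $\pi$, averaged over the starting state, is thus at least $0.9-o(1)$. ∎

## 5 Conclusions

With fixed-order updates, neither the Metropolis algorithm nor Gibbs sampling is within a constant factor of the other, even for the mean-field Ising model. At high temperature, rejections are too rare and the Metropolis algorithm loses a factor of at least $n^{1/2}/\log n$. At the critical point, the almost deterministic flips act as momentum, and the algorithm gains a factor of $n^{1/4}$ up to logarithms. It needs no auxiliary variable and no tuning, and it attains the best exponent possible for a fixed-order single-site sampler.

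We have not optimized the power of $\log n$, and we conjecture that the mixing time is of order $n^{1/4}\log n$. The proof uses that the local fields are small and makes no claim about lattices of bounded degree. The modified operator of Brügge et al. for odd $n$ is not covered either.

## Appendix A: Curie–Weiss model

We collect the standard equilibrium facts used above. For $\beta=1$, Stirling's formula gives $2^{-n}\sum_\omega e^{S(\omega)^2/2n}\asymp n^{1/4}$ and
$$\pi(S=y)\asymp\sigma^{-1}e^{-y^4/(12n^3)}\qquad\text{for even }|y|\le n^{4/5}.$$
For all $y$ it gives $\pi(S=y)\lesssim\sigma^{-1}e^{-cy^4/n^3}$. For fixed $\beta<1$ it gives $\mathbb E_\pi S^2=O(n)$.

Writing $e^{\beta S^2/2n}$ as a Gaussian integral shows that $\pi$ is a mixture of laws of independent, identically distributed spins. So if bounded coefficients $c_j$ sum to zero, Hoeffding's inequality gives
$$\pi\Big(\Big|\sum_jc_j\omega_j\Big|\ge\lambda\sqrt n\Big)\le2e^{-c\lambda^2}.$$
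This applies to $V$, to $X-S$, and to $Y-S$ in Section 4.

## Appendix B: The case of odd $n$

Let $n\ge3$ be odd and start from $(+,-,+,\dots,+)$. At every step, the other $n-1$ spins sum to zero, so the standard operator accepts every flip. The chain alternates between this state and its negative. Hence the parity assumption in Theorem 1 cannot be dropped for the standard operator.
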